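# The running time of lazy $k$-means as a variational EM algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy $k$-means reassigns a data point only if another center is closer by a factor $1+\epsilon$. It is a variational EM algorithm for Gaussian mixtures, and its known running time bound, which is quadratic in the spread $\Delta$ of the data, has been used to argue that it optimizes a likelihood bound in polynomial time. We show how far this conclusion can be improved. For every $\epsilon>0$ and every small $\delta>0$: (A) lazy $k$-means can need $\Delta^{1-\delta}=2^{\Omega(N)}$ iterations for $N$ points on the line, with a free energy that stays far below its final value throughout; (B) in every dimension and for every order of lazy reassignments, the exponent $2$ of the spread can be lowered to $1+1/(1+\epsilon/2)$; and (C) for some orders it cannot be lowered below $1+1/(1+\epsilon)$. The bounds in (B) and (C) agree up to a factor of two in $\epsilon$.

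## 1. Introduction

A variational EM algorithm increases a lower bound of the log-likelihood, the free energy. Its E-steps may be partial: they have to improve the bound but need not maximize it. For clustering, one may hope that suitable partial E-steps give running time guarantees that standard $k$-means lacks.

*$k$-means and its free energy.* Consider data points $y^{(1)},\ldots,y^{(N)}\in\mathbb R^D$ in $C$ clusters. Let $c(n)$ be the cluster of $y^{(n)}$, and let the center $\mu_c$ be the mean of cluster $c$. Lücke and Forster (2019, Corollary 2) showed that $k$-means is a truncated variational EM algorithm for isotropic Gaussian mixture models (GMMs), with free energy

$$
\mathcal F=-\log C-\frac D2\log\Big(\frac{2\pi e}{DN}\,\mathcal J\Big),\qquad \mathcal J=\sum_{n=1}^N\|y^{(n)}-\mu_{c(n)}\|^2 .\tag{1}
$$

*Lazy $k$-means.* Fix $\epsilon>0$ and write $\rho=1+\epsilon$. A point $y$ in cluster $\tilde c$ may move to cluster $c$ if

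$$
\rho\,\|y-\mu_c\|<\|y-\mu_{\tilde c}\| .\tag{2}
$$

A *lazy run* starts from a partition. In each step it performs a nonempty set of moves allowed by (2) and then recomputes the means, discarding empty clusters. Lazy $k$-means (Har-Peled and Sadri, 2005) is the particular lazy run in Alg. 1.

> **Algorithm 1: Lazy $k$-means.**
> **repeat**
> 1. move every point to its closest center, provided that this move satisfies (2);
> 2. set every center to the mean of its cluster;
>
> **until** no point moves.

The *spread* of a set of distinct points is the ratio of their largest to their smallest distance. Throughout, $\Delta$ denotes an upper bound on the spread.

**Related Work and Our Contribution.** Har-Peled and Sadri (2005) proved that Alg. 1 stops after $O(N\Delta^2\epsilon^{-3})$ iterations for $0<\epsilon\le1$ (see also Blömer et al., 2016). Lücke and Forster (2019, Sec. 4) identified (2) as a partial variational E-step and concluded that the bound (1) can be optimized in polynomial time. However, $\Delta$ can be exponential in the length of the input. This raises two questions: is the dependence on $\Delta$ necessary, and is the exponent $2$ correct?

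For standard $k$-means, Arthur and Vassilvitskii (2006) gave a superpolynomial lower bound, and Vattani (2011) gave an exponential one in the plane. These constructions are for $\epsilon=0$. On the line, Manthey and van Rhijn (2023) found exponentially long runs of the Hartigan–Wong method. They choose the order of the moves, and their method may even move a point to a more distant center. We know of no earlier exponential lower bound for general $\epsilon$, of none on the line for Alg. 1, and of no upper bound with an exponent below $2$.

We answer both questions. Sec. 2 shows that Alg. 1 is exponential on the line for every $\epsilon>0$, with an almost linear dependence on $\Delta$. It follows Vattani's general plan of gadgets that repeatedly restart smaller gadgets, but the gadgets are different. Sec. 3 lowers the exponent $2$ by showing that lazy runs decrease many objectives besides $\mathcal J$. Sec. 4 gives lazy runs that nearly match this bound, and Sec. 5 returns to the free energy.

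## 2. Lazy $k$-means and exponential running time

The construction has levels of geometrically growing size. In each level, one center drifts to the right and thereby makes a second center oscillate. Every oscillation restarts the level below, and the drift pauses until that level has finished.

**Proposition 1**
Let $\epsilon>0$ and $0<\delta<1$. For infinitely many $N$ there are $N$ distinct integers in $[0,\Delta]$, with $\Delta=2^{\Theta(N)}$, and an initial partition from which Alg. 1 needs at least $\Delta^{1-\delta}$ iterations. In the plane, the same bound holds with an initial partition obtained by assigning each point to the closest of $C$ given centers.

**Proof**
We first allow positive real weights, and we give each cluster a *ballast*, a weighted point that is forbidden to move. Step 4 removes both conventions.

*Step 1: One level.* Define

$$
\ell=\frac1{\rho+1},\quad r=\frac{\rho}{\rho-1},\quad h=8\rho r,\quad f=h+1,
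$$

$$
u_1=h+2,\quad u_2=(\rho+1)h,\quad u_0=u_2+1 .
$$

Then $\ell<\frac12$ and $1<r<h<f<u_1<u_2<u_0$. Let $\eta>0$ be sufficiently small, depending only on $\rho$. For an integer $b\ge2$ put $\lambda=b/\eta^2$. In Steps 1–3, implied constants depend only on $\rho$.

A level has two clusters $V$ and $A$, two points of weight $1$ at $h$ and $f$, and points $z_1,\ldots,z_{3b}$. We call $z_t$ a *right point* if $t\equiv1\pmod 3$ and a *left point* otherwise. Define

$$
T_t(a,v)=\begin{cases}(\rho a-v)/(\rho-1)&\text{for right points,}\\ (a+\rho v)/(\rho+1)&\text{for left points.}\end{cases}
$$

Suppose that $V$ and $A$ have centers $v<a$. For a right point beyond $a$ moving from $V$ to $A$, and for a left point in $(v,a)$ moving from $A$ to $V$, criterion (2) reads

$$
z_t<T_t(a,v).\tag{3}
$$

We choose the points so that they make these moves in order, while the center of $V$ passes through the values $v_t=u_{t\bmod 3}/\lambda$. Start from $a_0=1$, $P_0=(h-\ell)/(1-\ell)$ and $Q_0=1/\eta$. For $t\le3b$ set

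$$
z_t=T_t(a_{t-1},v_{t-1})-\eta^2/\lambda ,\tag{4}
$$

and for $t<3b$ set

$$
w_t=Q_{t-1}\frac{v_t-v_{t-1}}{z_t-v_t},\quad Q_t=Q_{t-1}+w_t,\quad P_t=P_{t-1}-w_t,\quad a_t=a_{t-1}+\frac{w_t(a_{t-1}-z_t)}{P_t}.
$$

The point $z_t$ has weight $|w_t|$. These formulas are the exact updates, when $z_t$ moves, of the weight and center $(P_t,a_t)$ of $A$ and $(Q_t,v_t)$ of $V$.

Suppose that $1\le a_{t-1}\le2$, $|P_{t-1}-P_0|\le1$ and $|Q_{t-1}-Q_0|\le1$. Then $z_t$ equals $\ell a_{t-1}$ or $ra_{t-1}$ up to $O(1/\lambda)$. Hence $w_t$ is positive for left points and negative for right points, and

$$
|w_t|=\Theta(\eta/b),\qquad a_t-a_{t-1}=\Theta(\eta/b)>0 .\tag{5}
$$

The accumulated changes are $O(\eta)$, so the supposition holds throughout by induction. In particular $a_t=1+O(\eta)$, the left points lie at $\ell+O(\eta)$, and the right points lie at $r+O(\eta)$ and have total weight $O(\eta)$.

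Three choices complete the level.

- The weight of $z_{3b}$ is chosen to make the total weight of the left points $P_0-2$. It is $\Theta(1)$.
- The ballast of $A$ has weight $1$. It is placed so that, together with $h$ and all left points, it has mean $1$. Its position is $P_0-h-(P_0-2)\ell+O(\eta)=\ell+O(\eta)$.
- The ballast of $V$ is chosen so that, together with all right points, it has weight $Q_0$ and mean $v_0$.

*Step 2: Stacking levels.* For $i=1,\ldots,m$, level $i$ is a copy with all positions multiplied by $\lambda^i$. We describe each level in its own units, and we write $U$ for the cluster $V$ of the level above. For level $m$, $U$ is an additional cluster with a ballast of weight $1/\eta$ at $u_2$.

A level has the following states. Ballasts are not listed, every $z_j$ that is not in $A$ is in $V$, and centers are given up to $O(\eta)$.

| State | In $A$ | In $U$ | Center of $A$ | Center of $U$ |
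|---|---|---|---|---|
| rest | $h,f$ | – | $(\ell+h+f)/3$ | $\ge u_2$ |
| called | $h,f$ | – | $(\ell+h+f)/3$ | $u_1$ |
| load | – | $h,f$ | $\ell$ | $u_2$ |
| work $t$, $0\le t<3b$ | $h$; left $z_j$ with $j>t$; right $z_j$ with $j\le t$ | $f$ | $1$ | $u_2$ |
| unload | $h$; all right points | $f$ | $(\ell+h)/2$ | $u_2$ |

Initially level $m$ is in state load and all other levels rest. We maintain the following invariant.

> If a level is in state work $t$ with $t\equiv1\pmod3$, the level below is called. If $t\equiv2\pmod3$, the level below is in one of the other states. In all remaining cases the level below rests.

The invariant determines the center of $V$. In state work $t$ it is exactly $v_t$, unless $V$ holds the point $f$ of the level below, with or without $h$. In that case $t\equiv2\pmod 3$, the center is $v_t-\Theta(\eta/\lambda)$, and we say that the level is *blocked*. In all other states $V$ contains $z_{3b}$, so its center is $\Theta(\eta)$, which exceeds $u_2/\lambda$. Multiplication by $\lambda$ gives the last column of the table. For level $m$ that column follows directly from the choice of the ballast.

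The centers are therefore ordered as $V_1<A_1<V_2<A_2<\cdots$, and all movable points of a level lie between the centers of its $V$ and its $U$. Only $V$, $A$ or $U$ can be closest to them.

*Step 3: One iteration.* The comparisons below are strict, so errors of size $O(\eta)$ do not affect them. The exception is (3), which we treat separately. Points that are not mentioned already belong to their closest center.

- *Rest.* Nothing moves.
- *Called.* The points $h,f$ are within distance $2$ of $U$, and at distance at least $(h-1-\ell)/3>2\rho$ from $A$. Both move to $U$. The next state is load.
- *Load.* The left points are within $O(\eta)$ of $A$ and move there. The right points stay, since $\rho(r-\ell)>\rho(r-1)=r$. The point $h$ moves to $A$, since $\rho(h-\ell)<\rho h=u_2-h$. The point $f$ stays, since $\rho(f-\ell)>\rho(f-1)>u_2-f$. The next state is work $0$.
- *Work $t$.* The point $f$ stays, since $\rho(f-1)>u_2-f$. The center of $A$ is exactly $a_t$, and a point $z_j$ with $j>t$ moves if and only if (3) holds. For $j>t+1$, (5) gives $a_{j-1}-a_t=\Omega(\eta/b)$, while the center of $V$ differs from $v_{j-1}$ by only $O(\eta^2/b)$. By (4), these points stay. If the level is not blocked, $z_{t+1}$ moves by (4), and the next state is work $t+1$, or unload if $t+1=3b$. If it is blocked, $z_{t+1}$ is a left point whose threshold is lowered by $\Theta(\eta/\lambda)>\eta^2/\lambda$, so it stays.
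- *Unload.* The center of $A$ exceeds $4\rho r$. Hence the right points move to $V$. The point $f$ moves to $A$, since its distance to $A$ is less than $f-4$ and $\rho(f-4)<u_2-f$. The next state is rest.

These transitions preserve the invariant. When a level enters a work state with $t\equiv1$, the level below becomes called. One iteration later, $t\equiv2$ and the level below is in state load. The upper level is then blocked until the lower level rests.

Let $I_i$ be the number of iterations that level $i$ needs from load to rest. Then $I_1=3b+2$ and $I_i=3b+2+bI_{i-1}$, so $I_m\ge b^m$.

*Step 4: Ordinary data.* Fix $b$ so large that $b>\lambda^{1-\delta}$. Constants may now also depend on $b$, but not on $m$.

In the units of a level, the three relevant centers take finitely many values, independently of $i$ and $m$. The other centers are separated from them by a fixed gap. All comparisons are strict and depend continuously on the finitely many weights of one level. We can therefore replace these weights by nearby rationals, the same in all levels, and keep a slack $\theta>0$ in every comparison, independently of $m$. Multiply the weights by a common factor to make them even integers, and replace weighted points by copies. This gives $N=\Theta(m)$.

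All positions lie in some interval $[-R,R]$ with $R=O(\lambda^m)$. Put $L=8rR$. In each ballast, shift half of the points by $L$ and the other half by $-L$. No mean changes. The shifted points have distance between $L-2R$ and $L+2R$ from every center, and

$$
\rho(L-2R)-(L+2R)\ge4R .
$$

They never satisfy (2), so we no longer have to forbid their moves.

Finally, Suppl. A gives distinct integers in $[0,\Delta]$ with $\Delta=\Theta(m\lambda^m)$, as well as the planar version. For large $m$ we have $b^m\ge\Delta^{1-\delta}$. $\square$

## 3. Lazy runs and Bregman objectives

The exponent $2$ in the earlier bound is the degree of $\mathcal J$. We replace $\mathcal J$ by objectives of lower degree. For $1<s<2$, the Bregman divergence of the convex function $\|x\|^s$ is

$$
B(y,\mu)=\|y\|^s+(s-1)\|\mu\|^s-s\|\mu\|^{s-2}\langle\mu,y\rangle\ \ge0 ,
$$

with $B(y,0)=\|y\|^s$. A set $S$ with mean $\bar y$ satisfies

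$$
\sum_{y\in S}B(y,\mu)=\sum_{y\in S}B(y,\bar y)+|S|\,B(\bar y,\mu).\tag{6}
$$

So the M-step never increases such an objective, as is well known from Bregman clustering (Banerjee et al., 2005). The new observation is that the factor $\rho$ makes the Euclidean E-step respect it too.

**Proposition 2**
Let $s=1+1/(1+\epsilon/2)$. For all $y,\mu,\tilde\mu\in\mathbb R^D$ with $\rho\|y-\mu\|\le\|y-\tilde\mu\|$, we have $B(y,\mu)\le B(y,\tilde\mu)$.

**Proof**
We first show that for all $q>0$,

$$
\rho\big((s-1)q^s+sq^{s-1}+1\big)-\big(q^s+sq+s-1\big)\ge0 .\tag{7}
$$

Put $p=s-1\in(0,1)$, so that $\rho=(2-p)/p$. The left side of (7), multiplied by $p$, is

$$
p(1-p)q^{1+p}+(2-p)(1+p)q^p-p(1+p)q+(2-p-p^2).
$$

The weighted arithmetic-geometric mean inequality gives $q\le(1-p)e^{-p}q^{1+p}+pe^{1-p}q^p$. Since $(1+p)e^{-p}\le1$ and $pe^{1-p}\le1$, it follows that

$$
p(1+p)q\le p(1-p)q^{1+p}+(1+p)q^p .
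$$

This proves (7).

The proposition is immediate for $y=0$, so by homogeneity let $\|y\|=1$. If $\|y-x\|=d$, then $t=\|x\|$ lies in $[\,|1-d|,1+d\,]$ and

$$
B(y,x)=1-\Big(1-\frac s2\Big)t^s-\frac s2(1-d^2)\,t^{s-2}.
$$

The derivative in $t$ has the sign of $1-d^2-t^2$. For $d\ge1$ the minimum is thus at $t=1+d$. For $d<1$ it is at one of the endpoints $t=1\pm d$, where the values are $s(s-1)\int_0^d\xi(1\pm\xi)^{s-2}\,\mathrm d\xi$. In both cases

$$
B(y,x)\ge g(d):=s(s-1)\int_0^d\xi(1+\xi)^{s-2}\,\mathrm d\xi=1+(s-1)(1+d)^s-s(1+d)^{s-1}.
$$

The maximum is at $t=\sqrt{1-d^2}$ for $d\le1$, and at $t=d-1$ for $d\ge1$. Hence

$$
B(y,x)\le G(d):=\begin{cases}1-(1-d^2)^{s/2},&d\le1,\\ 1+(s-1)(d-1)^s+s(d-1)^{s-1},&d\ge1.\end{cases}
$$

As $g$ is increasing, it suffices to show $G(d)\le g(\rho d)$ for all $d$.

For $d>1$ put $q=(1+\rho d)/(d-1)$, so that $1/(d-1)=(q-\rho)/(1+\rho)$. Substitution shows that $g(\rho d)-G(d)$ is the left side of (7) times $(d-1)^s/(1+\rho)$, and hence nonnegative. By continuity, $g(\rho)\ge G(1)=1$.

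For $d\le1$ we use that $g(d)/d^2$ is decreasing, as the integral shows. This gives $g(\rho d)\ge d^2g(\rho)\ge d^2\ge G(d)$. $\square$

Criterion (2) is translation invariant, but $B$ is not. Prop. 2 therefore gives one monotone objective for each choice of the origin. To count the moves of a data point, we put the origin at that point.

**Proposition 3**
Let $s=1+1/(1+\epsilon/2)$. For $N$ distinct points of spread at most $\Delta$ in any dimension, every lazy run has $O(N^3C\Delta^s)$ steps, and Alg. 1 has $O(N^2\Delta^s)$ iterations. The constants depend only on $\epsilon$.

**Proof**
Scale the smallest distance to $1$. For each $j$ define

$$
\Phi_j=\sum_{n=1}^N B\big(y^{(n)}-y^{(j)},\,\mu_{c(n)}-y^{(j)}\big)\ge0 .
$$

By (6) with $\mu=0$, initially $\Phi_j\le N\Delta^s$. By Prop. 2, no move increases any summand, and by (6), no M-step increases the sum. If $y^{(j)}$ leaves a center at distance $d$, its own summand decreases by at least $(s-1)(1-\rho^{-s})d^s$.

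Call a move *long* if $d\ge1/4$, and *short* otherwise. Each point makes $O(N\Delta^s)$ long moves, so there are $O(N^2\Delta^s)$ in total. For the short moves we adapt an argument of Har-Peled and Sadri (2005).

Consider consecutive steps that contain only short moves. A cluster that gains or loses a point $y$ has its center within $1/4$ of $y$, so it exchanges no other point in that step. If it survives, its new center is within $1/2$ of $y$, and hence at least $1/2$ from all other points. It thus exchanges only $y$ during these steps, and it has the same center whenever it contains $y$. Each move of $y$ strictly decreases the distance to its own center, so $y$ joins each cluster at most once. There are therefore at most $NC$ such consecutive steps, which proves the first bound.

For Alg. 1, suppose that an iteration with only short moves is followed by a short move of $y$ from $\tilde c$ to $c$. In the earlier iteration, these two clusters exchanged no point other than $y$. If $y$ did not move then, both centers are unchanged, so $y$ already satisfied (2) and would have moved. If $y$ did move, then $\mu_{\tilde c}$ was its closest center. This center has not moved away from $y$, and $\mu_c$ has not moved closer, which contradicts (2). So one of any two consecutive iterations contains a long move. $\square$

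## 4. A nearly matching lower bound

The next construction uses the sequence $j^{-\beta}$, familiar from the sharpness of Hardy's inequality (Hardy et al., 1952). The mean of its first $j$ terms is about $1/(1-\beta)$ times the last one. If this ratio exceeds $1+\rho$, a cluster can pass the whole sequence, smallest point first, to a cluster near the origin. The sequence can then be used again.

**Proposition 4**
Let $\epsilon>0$ and $0<\delta<1$. For infinitely many $N$ there are $N$ distinct integers in $[0,\Delta]$, with $\Delta=2^{\Theta(N)}$, that admit a lazy run with at least $\Delta^{1+1/(1+\epsilon)-\delta}$ steps. Each step moves one point.

**Proof**
Choose $\beta$ with $\rho/(1+\rho)<\beta<1$ and $1/\beta>1+1/\rho-\delta$. Then $\alpha=1/(1-\beta)>1+\rho$, and we fix $\kappa>0$ with $\alpha/(1+\kappa)>1+\rho$. For an integer $n$ put

$$
x_*=\frac{3\alpha+\sum_{j=1}^nj^{-\beta}}{n+2},\qquad \lambda=\frac{3\alpha}{x_*},\qquad M=\big\lfloor\kappa\,x_*^{-1/\beta}\big\rfloor .
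$$

We have $x_*\ge n^{-\beta}$. As $n\to\infty$, we have $x_*\to0$ and $M=\Theta(\lambda^{1/\beta})$. Fix $n$ such that $x_*\le1$ and $M>\lambda^{1+1/\rho-\delta}$.

A level has a *chain* of points $j^{-\beta}$, $1\le j\le n$, and $M$ *tokens* at $x_*$. It has three clusters, each containing one point that we never move. For the clusters $X$ and $Y$ this point is at $0$. For the third cluster, the *depot*, it is at $(1-\frac1{4\rho})x_*$. The level is *ready* if the depot holds all tokens and one of the other two clusters, which we then call $X$, holds the chain.

For $i=1,\ldots,m$, level $i$ is scaled by $\lambda^i$. In its units, the tokens of level $i+1$ lie at $3\alpha$. When cluster $X$ of a ready level has received such a token, the level performs a *round* of three phases.

*Phase 1.* The center of $X$ is exactly $x_*$. The $M$ tokens of the level move one by one from the depot to $X$, whose center does not change. The depot's center is at least $x_*/(4\rho(M+1))$ away from $x_*$, so (2) holds.

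*Phase 2.* Cluster $X$ gives away the chain and these $M$ tokens, in increasing order of position. A chain point goes to $Y$. A token goes to the cluster holding the chain of the level below, which performs a complete round before we continue. In level $1$, a token goes directly back to the depot.

To verify (2), let $x$ be the position of the point and put $u=x^{-1/\beta}\in[1,n]$. Cluster $X$ still holds all chain points with $j<u$ and none with $j>u$. The sum of its positions is at least

$$
3\alpha+\int_1^u\xi^{-\beta}\,\mathrm d\xi=\alpha(ux+2)\ge\alpha x(u+2).
$$

If it still holds a token of its own level, then $x\le x_*$ and so $M\le\kappa u$. In either case it has at most $(1+\kappa)(u+2)$ points. Its center is thus at least $\alpha x/(1+\kappa)>(1+\rho)x$. The receiving center lies in $[0,x]$, so (2) holds.

*Phase 3.* Now $X$ consists of the points $0$ and $3\alpha$. The token at $3\alpha$ has distance $3\alpha/2$ from its center, and distance at most $3\alpha/(4\rho)$ from the center of its depot. It returns there. The level is ready again, with $X$ and $Y$ exchanged.

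Start with all levels ready. Add one token and one depot above level $m$, and place this token in cluster $X$ of level $m$. The resulting round has at least $M^m$ steps, and $N=\Theta(m)$. Every move satisfies (2) with a slack bounded below independently of $m$. Suppl. A gives distinct integers in $[0,\Delta]$ with $\Delta=\Theta(m\lambda^m)$, and the claim follows for large $m$. $\square$

## 5. Applications to free energy optimization

Every lazy run is a variational EM algorithm for (1) with partial E-steps. Let $\gamma(\epsilon)$ be the infimum of all $s$ such that all lazy runs have $N^{O(1)}\Delta^s$ steps. Define $\gamma_1(\epsilon)$ in the same way for Alg. 1 alone.

**Corollary 1**
For every $\epsilon>0$ and in every dimension,

$$
1+\frac1{1+\epsilon}\ \le\ \gamma(\epsilon)\ \le\ 1+\frac1{1+\epsilon/2},\qquad 1\le\gamma_1(\epsilon)\le\gamma(\epsilon).
$$

**Proof**
The upper bound is Prop. 3. The lower bounds follow from Props. 4 and 1, where $N=O(\log\Delta)$. $\square$

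Thus $\gamma(\epsilon)=2-\Theta(\epsilon)$ for small $\epsilon$ and $\gamma(\epsilon)=1+\Theta(1/\epsilon)$ for large $\epsilon$. The exponent of Alg. 1 tends to exactly $1$ as $\epsilon\to\infty$. For $\epsilon=0.1$, the value in the experiments of Lücke and Forster (2019), we get $1.909<\gamma<1.953$.

A long run would matter little if the free energy were almost final after a few iterations. The next result rules out such a guarantee.

**Corollary 2**
The instances of Prop. 1 can be chosen so that, after at least $\Delta^{1-\delta}=2^{\Omega(N)}$ iterations, a single iteration increases the free energy per data point (1) by at least $\frac12\log N-O(1)$.

**Proof**
Take the instance of Step 4 before Suppl. A is applied. It has $N_0$ points in $[-2L,2L]$, and its rightmost center is that of the topmost cluster $U$. This center reaches its final position $u^+$ only when level $m$ comes to rest. Before that, $U$ holds $f$, and its center is at most some $u^-$ with $u^+-u^-=\Omega(\lambda^m)$.

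Put $d=\rho\big(10L-\frac12(u^-+u^+)\big)\ge9L$. Add a cluster with $N_0$ points at $10L$ and one point at $10L+(N_0+1)d$. Its center $10L+d$ attracts none of the old points. Since

$$
\rho(10L-u^+)<d<\rho(10L-u^-),
$$

the points at $10L$ stay until level $m$ rests, and then they move to $U$. Before this iteration $\mathcal J\ge(N_0d)^2$, and after it $\mathcal J\le2N_0(12L)^2$. The ratio is $\Omega(N)$.

Suppl. A changes these estimates only by constant factors, and $\Delta$ grows by a factor $O(N)$. The claim follows from (1). $\square$

## 6. Conclusion

The polynomial guarantee that the GMM free energy inherits from lazy $k$-means needs a bound on the spread. No value of $\epsilon$ removes this condition or brings the exponent of the spread below $1$. This holds even on the line, and even if the final free energy is only to be approached within a constant. Laziness does lower the exponent below $2$, because it makes the algorithm monotone for Bregman objectives of lower degree.

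We have not determined $\gamma(\epsilon)$ exactly. The runs of Prop. 4 choose the order and the targets of their moves, and whether Alg. 1 itself can be equally slow remains open. All lower bounds use chosen initializations and make no statement about random seeding.

# Supplement

## A. Distinct integer data and initialization by centers

A lazy run has *slack* $\theta$ if, for each move, the two sides of (2) differ by at least $\theta$. For a run of Alg. 1 we require two further conditions. Each target is closer than every other center by at least $\theta$. Each point $y$ that stays in its cluster $\tilde c$ satisfies $\rho\|y-\mu_c\|\ge\|y-\mu_{\tilde c}\|+\theta$ for all $c\ne\tilde c$.

**Proposition** (Rounding and lifting)
Consider a lazy run, or a run of Alg. 1, with slack $\theta$ on $N$ not necessarily distinct points in an interval of length $R\ge\theta$. The same sequence of partitions is a run of the same kind on $N$ distinct integers in an interval of length $O(\rho NR/\theta)$. It is also such a run on a planar integer data set of diameter $O(\rho NR/\theta)$, whose initial partition assigns each point to the unique closest of $C$ given centers.

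**Proof**
Put $g=\theta/(7\rho N)$. Move the points one after another to unoccupied multiples of $g$, each by at most $Ng$. For every partition, each mean moves by at most $Ng$. Each distance between a point and a center thus changes by at most $2Ng$.

For the planar version, also give the points of the $c$-th initial cluster the second coordinate $cg$, and use the initial centers $(0,cg)$. These centers induce the required partition. As $C\le N$, every distance changes by at most a further $Ng$.

Each comparison therefore changes by at most $6\rho Ng<\theta$ and keeps its outcome. Division by $g$ gives integer data. $\square$
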